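# Minimizers of higher eigenvalues of the planar magnetic Dirichlet Laplacian above the critical flux

Claude

*Autonomous unpublished manuscript*

**Abstract.** Baur conjectured that the disk minimizes the $n$-th eigenvalue of the magnetic Dirichlet Laplacian as soon as the magnetic flux is at least $n$. We prove this for simply connected domains, for every $n$ and with the exact threshold, together with a stability estimate. We then treat arbitrary open sets. For $n=2$ the disk remains the minimizer at large flux. For $n\ge3$ an annulus always beats the disk, and we show that the best possible gain is doubly exponentially small in the flux.

## 1. Introduction

For a bounded open set $\Omega\subset\mathbb R^2$ and $B>0$, let $\lambda_1(\Omega,B)\le\lambda_2(\Omega,B)\le\dots$ be the Dirichlet eigenvalues of
$$(-i\nabla+A)^2,\qquad A(x)=\tfrac B2(-x_2,x_1).$$
We write $\phi=B|\Omega|/2\pi$ for the flux and $D$ for a disk with $|D|=|\Omega|$. The Fraenkel asymmetry of $\Omega$ is $\alpha(\Omega)=\min_x|\Omega\,\triangle\,(D+x)|/|\Omega|$.

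Without magnetic field, the first eigenvalue is minimized at fixed area by one disk and the second by two equal disks. The first of these facts persists in a constant field.

**Theorem 1.1** (Erdős [6]). *For every bounded domain, $\lambda_1(\Omega,B)\ge\lambda_1(D,B)$.*

A quantitative version is given in [9]. For higher eigenvalues, Baur [3] described the disconnected minimizers and showed that minimizers of $\lambda_2$ are connected when $\phi>2$. His computations for $n\le7$ led him to conjecture [3, Conjecture 4.2] that
$$\lambda_n(\Omega,B)\ge\lambda_n(D,B)\qquad\text{whenever }\phi\ge n.\tag{1.1}$$

The closest result is due to Lotoreichik and Morin [13]. They state (1.1) as a conjecture for simply connected domains, and prove that a simply connected counterexample must satisfy $\alpha(\Omega)^3\le C_n\phi^{-1}\log\phi$ for large $\phi$. Strong field asymptotics on a fixed domain are found in [2, 5, 11]. Baur [4] has counted the eigenvalues of the disk up to each Landau level, and Tang and Wang [19] have announced the non-magnetic Pólya inequality for simply connected domains.

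Our first result proves the conjecture for sets without holes, in its whole range.

**Theorem 1.2.** *Let $n\ge1$, and let $\Omega$ be a bounded open set whose components are simply connected. If $\phi\ge n$, then $\lambda_n(\Omega,B)\ge\lambda_n(D,B)$. If $\phi>n$, equality holds only for disks, and*
$$\lambda_n(\Omega,B)-\lambda_n(D,B)\ge c(n,\phi)\,B\,\alpha(\Omega)^4,\qquad c(n,\phi)>0.$$

The threshold is optimal for every $n\ge2$. Our second result makes no topological assumption. Let $\lambda_n^*$ be the infimum of $\lambda_n(\cdot,B)$ over all bounded open sets of area $|D|$. By [11], see also [5, Theorem 2.1],
$$m_n(\phi):=\frac{\lambda_n(D,B)-B}{2B}\sim\frac{\phi^ne^{-\phi}}{(n-1)!},\qquad\phi\to\infty.\tag{1.2}$$

**Theorem 1.3.**

1. *There is $\phi_*$ such that $\lambda_2(\Omega,B)\ge\lambda_2(D,B)$ for every bounded open set with $\phi\ge\phi_*$. Equality holds only if $\Omega$ is a disk minus a set of zero capacity.*
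2. *If $n\ge3$ and $\phi\ge n$, then some annulus violates (1.1).*
3. *For $n\ge3$ there are $c_n,C_n>0$ such that, for all large $\phi$,*
$$e^{-C_n/m_n(\phi)}\le\frac{\lambda_n(D,B)-\lambda_n^*}{2B}\le e^{-c_n/m_n(\phi)}.$$

Annuli are also known to beat disks for Toeplitz operators on the Fock space [14]. Our $\phi_*$ is not explicit. We leave open the case $n=2$, $2\le\phi<\phi_*$ for sets with holes, and Baur's conjecture that two disks minimize $\lambda_2$ for $\phi<2$.

Section 2 collects facts about the disk. Section 3 develops the tools, chief among them a choice of test function based on Nehari's theorem. Section 4 proves both theorems, and the appendix shows that the threshold is optimal.

## 2. Preliminary propositions

By scaling we take $B=2$, so that $\phi=|\Omega|/\pi$. By complex conjugation we may work with $H=(-i\nabla-A)^2$. Put $z=x_1+ix_2=\sqrt s\,e^{i\theta}$ and $D(s)=\{|z|^2<s\}$, and let
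$$a=\bar\partial+\tfrac z2,\qquad a^*=-\partial+\tfrac{\bar z}2.$$
Then $aa^*=a^*a+1$ and $H=4a^*a+2$. We denote the Dirichlet eigenvalues of $a^*a$ by $\mu_n(\Omega)$, so that $m_n(\phi)=\mu_n(D(\phi))$. We set
$$q_\mu[u;G]=\int_G\big(|au|^2-\mu|u|^2\big)\,dx,$$
and omit $G$ if it is the plane. Functions in $H^1_0$ are extended by zero.

On $L^2(\mathbb R^2)$ the operator $a^*a$ has spectrum $\{0,1,2,\dots\}$. Its kernel consists of the square integrable functions $F=fe^{-s/2}$ with $f$ entire, and these satisfy $|F|\le\|F\|$. We write $e_k=z^ke^{-s/2}$. The magnetic translations $T_\beta u(z)=e^{i\operatorname{Im}(\bar\beta z)}u(z-\beta)$ commute with $a$ and $a^*$.

For $0<\mu\le1$ consider Kummer's function
$$M(s)=M(-\mu,n,s)=1-\mu\sum_{j\ge1}\frac{(1-\mu)_{j-1}}{(n)_j\,j!}s^j,\tag{2.1}$$
and define
$$u_\mu=e_{n-1}M(s),\qquad y=-\frac{\mu M}{M'},\qquad Y=-\frac{sM'}{M}.$$
Then $a^*au_\mu=\mu u_\mu$. Kummer's equation $sM''+(n-s)M'+\mu M=0$ gives
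$$-y'=\mu+\frac{y(y+s-n)}s,\qquad Y'=\mu+\frac{Y(Y+s-n+1)}s.\tag{2.2}$$

**Proposition 2.1.** *Let $\phi\ge n$ and $\mu=m_n(\phi)$.*

1. *The eigenvalue $\mu$ is simple, with eigenfunction $u_\mu$. We have $\mu\le1$, with equality exactly for $\phi=n$, and $\phi$ is the only positive zero of $M$.*
2. *We have $y(\phi)=0$, and $0\le y\le n$, $Y\ge0$, $y+s-n\ge0$ on $[0,\phi)$. If $\phi>n$, then $y+s-n>0$ on $(0,\phi]$.*
3. *We have $-m_n'(\phi)\ge\mu/\phi$. If $\phi\ge n+1$, then also $-m_n'(\phi)\le C\mu$.*

*Proof.* 1. The eigenvalues of $D(\phi)$ in the sector $e^{il\theta}$ are the roots $\nu$ of $M(\max\{-l,0\}-\nu,|l|+1,\phi)=0$, see [5, Section 2.1]. They are positive, and exceed $1$ if $l<0$.

Let $0<\nu\le1$. By (2.1), $M(-\nu,k,\cdot)$ has exactly one positive zero $\phi_k(\nu)$. It increases strictly with $k$, and $\phi_k(1)=k$. Thus an eigenfunction with eigenvalue at most $1$ has no nodal circle and is the ground state of its sector. Since these ground state energies decrease strictly with $\phi$, the disk has one eigenvalue in $(0,\nu]$ for each $k$ with $\phi_k(\nu)\le\phi$, and no others. The claim follows.

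2. Use (2.1), (2.2), $y(0)=n$ and $y+s-n=sM''/M'$.

3. With $V=|au_\mu|^2=s^ne^{-s}M'^2$, Hadamard's formula reads
$$-m_n'(\phi)=\mu V(\phi)\Big/\int_0^\phi V\,ds.\tag{2.3}$$
Both bounds follow, because $V'/V=(2y+s-n)/s$ lies in $[0,1+n/s]$. ∎

## 3. Methods

### 3.1. Selection of a test function

The following argument combines a consequence of Borsuk's theorem with the classical description of badly approximable functions [16, 18]. A related use of Borsuk's theorem for bounded analytic functions is due to Fisher and Micchelli [7].

**Proposition 3.1.** *Let $\Omega$ be a Jordan domain with analytic boundary, and let $E\subset C_0^\infty(\Omega)$ be an $n$-dimensional space. There are $u\in E\setminus\{0\}$ and $v\in C^\infty(\overline\Omega)$ with $a^*v=u$ such that, on $\partial\Omega$, either $v=0$, or $|v|=1$ and $v$ has winding number at least $n$.*

*Proof.* Choose $g$ holomorphic near $\overline\Omega$ with $\operatorname{Re}g=|z|^2/2$ on $\partial\Omega$. Then $\omega=\exp(|z|^2/2-\bar g)$ has modulus one and winding number zero on $\partial\Omega$. For $u\in E$ put $b=-(\pi z)^{-1}*(\bar u/\bar\omega)$. For every holomorphic $k$, the function
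$$v=\omega\,\overline{(b-k)}$$
solves $a^*v=u$.

A Riemann map identifies $\partial\Omega$ with the unit circle, with variable $\zeta$. The traces of the functions $b$ are real-analytic and depend antilinearly on $u$. If one of them, with $u\ne0$, lies in $H^\infty$, we obtain the first alternative.

Otherwise they form an $n$-dimensional subspace of $L^\infty/H^\infty$. The theorem of Krein, Krasnosel'skii and Milman [12, Lemma IV.2.3] states that if $X,Z$ are finite-dimensional subspaces of a Banach space with $\dim X>\dim Z$, then $\operatorname{dist}(x,Z)=\|x\|$ for some nonzero $x\in X$. Let $Z$ be spanned by the classes of $\zeta^{-1},\dots,\zeta^{1-n}$. After normalization we find $u$ with
$$\operatorname{dist}(b,H^\infty)=\operatorname{dist}(\zeta^{n-1}b,H^\infty)=1.$$
By weak-$*$ compactness there is $k\in H^\infty$ such that $r=b-k$ has $\|r\|_\infty=1$.

Let $P_-$ be the projection onto negative frequencies. By Nehari's theorem [16], the Hankel operator $\Gamma x=P_-(\zeta^{n-1}bx)=P_-(\zeta^{n-1}rx)$ on the Hardy space $H^2$ has norm $\operatorname{dist}(\zeta^{n-1}b,H^\infty)=1$. Its matrix entries decay exponentially. Hence $\Gamma^*\Gamma x=x$ for some $x\ne0$, and $\Gamma x=\bar\zeta\bar w$, where $x$ and $w$ are holomorphic near the closed disk. Equality holds throughout in $\|\Gamma x\|\le\|rx\|\le\|x\|$, so
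$$|r|=1,\qquad r=\zeta^{-n}\,\bar w/x.$$

The functions $x$ and $w$ have the same zeros on the circle, with multiplicity. Each of them contributes a factor $\overline{(\zeta-\zeta_0)}/(\zeta-\zeta_0)=-\bar\zeta\bar\zeta_0$. Thus $r$ is real-analytic and, by the argument principle, has winding number at most $-n$. In particular $k$ is smooth up to the boundary, and $v$ satisfies the second alternative. ∎

### 3.2. Level set estimates

Combining circulation and isoperimetry on level curves is the idea of Erdős [6]. We need a version that records winding numbers.

**Proposition 3.2.** *Let $G$ be a smooth bounded open set and let $w$ be smooth near $\partial G$. Suppose $\rho=|w|$ equals $t>0$ on $\partial G$. Put $L=a^*$ if the outer normal derivative of $\rho$ is everywhere positive, and $L=a$ if it is everywhere negative. Assume that $w$ has total winding number at least $d$ along $\partial G$, and that*
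$$|G|=\pi s,\qquad|\partial G|^2\ge4\pi^2s(1+\delta),\qquad\int_{\partial G}|\nabla\rho|^{-1}\le\pi r,$$
*where $\delta\ge0$. Then, for every $\eta\ge\max\{0,d-s\}$,*
$$\frac1\pi\int_{\partial G}\frac{|Lw|^2}{|\nabla\rho|}\ge2t\eta-t^2r\,\frac{\eta(\eta+s-d)}{(1+\delta)s}.\tag{3.1}$$

*Proof.* Write locally $w=\rho e^{i\vartheta}$, and put $J=\nabla\vartheta-A$ and $J^\perp=(J_2,-J_1)$. Then $2|a^*w|=|\nabla\rho+\rho J^\perp|$ and $2|aw|=|\nabla\rho-\rho J^\perp|$. Let $\tau$ be the positively oriented unit tangent. Taking normal components gives, for $0\le x\le2$,
$$4|Lw|^2\ge(|\nabla\rho|+tJ\cdot\tau)^2\ge x(2-x)|\nabla\rho|^2+2xt|\nabla\rho|\,J\cdot\tau.\tag{3.2}$$
By Stokes' theorem, $\int_{\partial G}J\cdot\tau\ge2\pi(d-s)$. By Cauchy–Schwarz, $\int_{\partial G}|\nabla\rho|\ge4\pi\kappa$ with $\kappa=(1+\delta)s/r$. So the left side of (3.1) is at least $x(2-x)\kappa+xt(d-s)$.

We may assume $\eta>0$. Put $\xi=\eta+s-d\ge0$ and $x=2\eta/(\eta+\xi)$. Now (3.1) follows from $4\kappa/(\eta+\xi)^2\ge4t/(\eta+\xi)-t^2/\kappa$. ∎

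We apply this to monotone families of level sets $G_t$ with $|G_t|=\pi s(t)$. By Sard's theorem and the coarea formula, $r=|s'(t)|$ is admissible for almost every $t$. We also use that $\int k(s(t))|s'(t)|\,dt\le\int k\,ds$ for monotone $s$ and Borel functions $k\ge0$.

**Sublevel sets**

**Proposition 3.3.** *Let $\Omega$ be a smooth Jordan domain with flux $\phi\ge n$. Let $v\in C^\infty(\overline\Omega)$ have modulus one and winding number at least $n$ on $\partial\Omega$. Then*
$$\|a^*v\|^2\ge m_n\big(\phi-c\,\alpha(\Omega)^4\big)\|v\|^2,$$
*where $c=0$ if $\phi=n$, and $0<c=c(n,\phi)\le(\phi-n)/32$ otherwise.*

*Proof.* Let $\delta(s)\ge0$ be such that every smooth subset of $\Omega$ of area $\pi s$ has squared perimeter at least $4\pi^2s(1+\delta(s))$. Suppose that $\mu\le1$ and that a Lipschitz function $\eta$ on $[0,\phi]$ satisfies
$$\eta(\phi)=0,\qquad\eta\ge(n-s)_+,\qquad-\eta'-k\ge\mu,\quad\text{where }k=\frac{\eta(\eta+s-n)}{(1+\delta)s}.\tag{3.3}$$
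We claim that $\|a^*v\|^2\ge\mu\|v\|^2$.

Let $\rho=|v|$. For $0<t<1$ the set $G_t=\{\rho<t\}$ is compactly contained in $\Omega$ and contains all zeros of $v$. So for regular $t$ the winding number along $\partial G_t$ is at least $n$. Since $v$ has a zero, $s(t)$ is strictly increasing. The function $f(\sigma)=|\{t\in(0,1):s(t)<\sigma\}|$ satisfies $f(s(t))=t$ and $\pi\int_0^\phi f^2=\int_\Omega\min\{\rho,1\}^2$. By (3.1) and Fubini's theorem,
$$\frac1\pi\int_{\{\rho<1\}}|a^*v|^2\ge\int_0^1\big(2t\eta(s(t))-t^2k(s(t))s'(t)\big)dt\ge\int_0^\phi(-\eta'-k)f^2\ge\mu\int_0^\phi f^2.$$

For $t>1$ the set $\{\rho>t\}$ is compactly contained in $\Omega$ and contains no zeros. Orienting its boundary as that of $\{\rho<t\}$, we get $\int J\cdot\tau=2|\{\rho>t\}|$. So (3.2) with $x=2$ gives
$$\int_{\{\rho>1\}}|a^*v|^2\ge\int_1^\infty2t\,|\{\rho>t\}|\,dt=\int_\Omega(\rho^2-1)_+.$$
Since $\mu\le1$, the two estimates prove the claim.

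By (2.2) and Proposition 2.1, the choice $\delta=0$, $\mu=m_n(\phi)$, $\eta=y$ satisfies (3.3). It remains to improve on it when $\phi>n$ and $\alpha=\alpha(\Omega)>0$.

We pass asymmetry to subsets as in [10]. Let $I=[\phi(1-\alpha/4),\phi]$. If $G\subset\Omega$ and $|G|/\pi\in I$, then $\alpha|\Omega|\le2|\Omega\setminus G|+\alpha(G)|G|$, so $\alpha(G)\ge\alpha/2$. The inequality $|\partial G|^2\ge4\pi|G|(1+c_0\alpha(G)^2)$ of [8] therefore allows $\delta=\gamma\alpha^2\le1$ on $I$, with a universal $\gamma>0$. We take $\delta=0$ elsewhere.

Put $\varepsilon=c\alpha^4$ and $\mu=m_n(\phi-\varepsilon)$. Let $y$ belong to this $\mu$, and write $w=-y'-\mu$. Define $\sigma(s)$ by $\sigma(0)=0$, with $\sigma'=1-8\varepsilon/(\phi\alpha)$ on the left half of $I$ and $\sigma'=1$ elsewhere. Then $\sigma(\phi)=\phi-\varepsilon$, and $\eta=y\circ\sigma$ satisfies the first two conditions in (3.3). The third holds to the left of $I$.

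The following constants depend only on $n$ and $\phi$, because $\mu$ stays in a compact subset of $(0,1)$. On $I$ the quantity $y(\sigma)+\sigma-n$ is bounded away from zero. For small $c$ this yields
$$k\le\frac{1+C\varepsilon}{1+\delta}\,w(\sigma)\le\Big(1-\frac\delta4\Big)w(\sigma),\qquad\text{so}\qquad-\eta'-k\ge\mu+\frac\delta4w(\sigma)-C(1-\sigma').$$
The last term vanishes on the right half of $I$. On the left half, $y'\le-\mu$ gives $y(\sigma)\ge\mu\phi\alpha/8$. Hence $\delta w(\sigma)\ge\alpha^3/C$ there, while $1-\sigma'=8c\alpha^3/\phi$. So (3.3) holds for small $c$. ∎

**Superlevel sets**

The second estimate does not depend on the topology of $\Omega$.

**Proposition 3.4.** *Let $\Omega$ be a bounded open set with flux $\phi\ge n$, and let $\mu=m_n(\phi)$. Let $G\Subset\Omega$ be a smooth Jordan domain of area $\pi s_0\ge\pi(n-1)$. Suppose $u\in H^1_0(\Omega)$ is smooth near $\overline G$, with modulus $t_0>0$ and winding number at least $n-1$ on $\partial G$. Suppose also that $\operatorname{ess\,sup}|u|<t_0$ outside each neighborhood of $\overline G$. Then*
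$$q_\mu[u;\Omega\setminus G]\ge\pi t_0^2\,Y(s_0).$$

*Proof.* We first reduce to $u\in C_0^\infty(\Omega)$ with $|u|\le t_0$ outside $G$. Take a cutoff $0\le\chi\le1$ equal to one near $\overline G$ and supported where $u$ is smooth. Then $|u|\le t_1<t_0$ where $\chi\ne1$. Let $\Theta\in C_0^\infty(\mathbb C;\mathbb C)$ be the identity for $|\zeta|\le t_1$ and satisfy $|\Theta|\le t_0$. If $w_j\in C_0^\infty(\Omega)$ tend to $u$ in $H^1$, so do the functions $\chi u+(1-\chi)\Theta(w_j)$, which have the required form.

For $0<t<t_0$ put $G_t=G\cup\{|u|>t\}$. Since $u$ has no zeros in $\overline{G_t}\setminus G$, its winding numbers along $\partial G_t$ and $\partial G$ agree for regular $t$. The function $s(t)$ is strictly decreasing, with values in a compact subset of $[s_0,\phi)$. Let $f(\sigma)=|\{t\in(0,t_0):s(t)>\sigma\}|$. We use (3.1) with $d=n-1$, $\delta=0$ and $\eta=Y(s(t))$. Together with (2.2) it gives
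$$\frac1\pi\int_{\Omega\setminus G}|au|^2\ge\int_0^{t_0}2tY(s(t))\,dt-\int_{s_0}^\phi(Y'-\mu)f^2=t_0^2Y(s_0)+\mu\int_{s_0}^\phi f^2.$$
Finally, $\pi\int_{s_0}^\phi f^2=\int_{\Omega\setminus G}|u|^2$. ∎

### 3.3. Strong fields

This subsection is needed only for Theorem 1.3.

**Concentration in the lowest Landau level**

As in the work of Nicola and Tilli [15], we exploit the subharmonicity of $\log|f|$.

**Proposition 3.5.** *Consider a sequence of bounded open sets $\Omega$ with $\phi\to\infty$, and unit vectors $F\in\ker a\subset L^2(\mathbb R^2)$ with*
$$\int_{\mathbb R^2\setminus\Omega}|F|^2\le\phi^{n+1}e^{-\phi}=:e^{-T}.$$
*Along a subsequence, suitable magnetic translates of $F$ converge in $L^2$ to a polynomial times $e^{-s/2}$.*

*Proof.* Translate so that $|F|$ is maximal at $0$. Then $|F(0)|^2\ge1/(2\pi\phi)$. Put $W=(\log|F|^2+T)_+$ and $W_0=W(0)=\phi-O(\log\phi)$. The function $W$ is Lipschitz with compact support, $0\le W\le T$, and $|\{W>0\}|\le\pi\phi+1$.

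The function $p=W+|z|^2-W_0$ is subharmonic, so $\int|\nabla W|^2\le4\int W$. Saint-Venant's inequality [17], in the form $8\pi(\int W)^2\le|\{W>0\}|^2\int|\nabla W|^2$, gives
$$\frac1\pi\int W\le\frac{(\phi+1)^2}2.$$

Let $N(s)$ be the mean of $p$ over $\partial D(s)$. It is nonnegative and nondecreasing, and the mean of $W$ is $N(s)+W_0-s$. Consequently
$$\int_0^{W_0}N\,ds+\frac1\pi\int_{|z|^2>W_0}W\le C\phi\log\phi.\tag{3.4}$$
The second term is at least $N(W_0)^2/2$. Hence
$$N(W_0/2)\le C\log\phi,\qquad N(W_0)\le C\sqrt{\phi\log\phi}.$$

Put $r=\sqrt{W_0}$ and take the Riesz decomposition $p=p_0-g_1-g_2$ in $\{|z|<r\}$. Here $g_1,g_2\ge0$ are the Green potentials of the parts of the Riesz measure in $\{|\zeta|\le r/2\}$ and in the remaining annulus. The harmonic part $p_0$ is nonnegative because $p=W$ on the circle. We have $p_0(0)=g_1(0)+g_2(0)=N(W_0)$. Since $\log(r/|\zeta|)\le2\log(r/(\sqrt2|\zeta|))$ for $|\zeta|\le r/2$, Jensen's formula gives $g_1(0)\le2N(W_0/2)$.

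We now estimate $\log|F|^2\le W-T\le p-|z|^2$ in three regions.

- For $|z|\le r/4$, use $p\le p_0-g_2$ and expand both nonnegative harmonic functions to first order. For some $\beta$ with $|\beta|^2\le C\log\phi$, this gives
$$\log|F(z)|^2\le C\log\phi-|z-\beta|^2+C\sqrt{(\log\phi)/\phi}\;|z|^2.$$
- For $r/4\le|z|\le r-\phi^{1/4}$, Harnack's inequality gives $p_0=o(\phi)$. So $\log|F(z)|^2\le-c\phi$.
- For $|z|\ge r-\phi^{1/4}$, the value $W(z)$ exceeds the mean of $W$ over the disk of radius $r/2$ about $z$ by at most $r^2/8$. At most a fraction $\frac12+o(1)$ of that disk lies in $D(W_0)$. By (3.4), $W(z)\le(\frac58+o(1))\phi$, and again $\log|F(z)|^2\le-c\phi$.

Move $\beta$ to the origin and write $F=fe^{-s/2}$. For $|z|\ge\phi^{1/8}$ we have $|F|^2\le\exp(-c\phi^{1/4})$. By the hypothesis, the mass of $F$ in this region tends to zero. For $|z|\le\phi^{1/4}$ we have $|f|\le\phi^C$. By Cauchy's estimates, $f$ differs from its Taylor polynomial of a fixed large degree by $o(1)$ on $\{|z|\le\phi^{1/8}\}$. The coefficients of this polynomial are bounded by Bessel's inequality, so a subsequence converges. ∎

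**The second variation**

**Proposition 3.6.** *There is $S=S(n)>n$ with the following property. Consider a sequence $\mu\to0^+$ and solutions of $a^*au=\mu u$ in $D(2S)$ such that $u\to e_{n-1}$ uniformly and $\int_{D(2S)}|au|^2\le C\mu$. Assume that the Fourier coefficients of orders $0,\dots,n$ of $\psi=u-u_\mu$ on $\partial D(S)$ vanish.*

*Let $t_0$ be the value of $|u_\mu|$ on $\partial D(S)$, and let $G$ be bounded by the level curve $|u|=t_0$ near this circle. Then eventually*
$$\mathcal I:=q_\mu[u;G]+\pi t_0^2\,Y(|G|/\pi)\ge0,$$
*with equality only if $\psi=0$ in $D(S)$.*

*Proof.* Norms are taken over $D(S)$, and $\langle\cdot\rangle$ denotes the mean over $\theta$. Put $\varepsilon=\|\psi\|_{C^2}$. Both $\psi$ and $a\psi/\sqrt\mu$ solve elliptic equations and are bounded in $L^2(D(2S))$. So they are bounded in every $C^k$ near $\overline{D(S)}$. By interpolation,
$$\varepsilon\le C\|\psi\|^{3/4},\qquad\|a\psi\|_\infty^2\le C\mu\big(\|a\psi\|/\sqrt\mu\big)^{3/2}.$$
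Young's inequality then yields
$$\mathcal E:=\mu\varepsilon^3+\varepsilon\|a\psi\|_\infty^2\le C\|\psi\|^{1/4}\big(\|a\psi\|^2+\mu\|\psi\|^2\big).\tag{3.5}$$

Near the circle put $h=\psi/u_\mu$, $U=|u_\mu|$ and $b=-(\log U^2)'$. As $\mu\to0$ we have, smoothly near $s=S$,
$$b\to b_0=1-\frac{n-1}s,\qquad\frac Y\mu\to Y_0=s^{1-n}e^s\int_0^sx^{n-1}e^{-x}dx.$$
By the implicit function theorem, $\partial G$ is a graph $s=S+\sigma(\theta)$ with
$$\sigma=2\operatorname{Re}h(S,\theta)/b(S)+O(\varepsilon^2).$$

From $au_\mu=-(zY/s)u_\mu$ and $(YU^2)'=(\mu-Y^2/s)U^2$ we obtain the identity
$$|au|^2-\mu|u|^2=U^2|\bar\partial h|^2-\partial_s(Y|u|^2)+\frac{YU^2}s\operatorname{Im}\big((1+\bar h)\partial_\theta h\big).$$
Integration by parts gives
$$q_\mu[u;D(S)]=q_\mu[\psi;D(S)]-\pi t_0^2Y(S)(1+2\operatorname{Re}\langle h\rangle).$$
Adding the integral of the identity from $S$ to $S+\sigma$, we find
$$\begin{aligned}\frac{\mathcal I}\pi={}&\frac1\pi q_\mu[\psi;D(S)]+t_0^2Y(S)\langle|h|^2\rangle+t_0^2\big(Y(S+\langle\sigma\rangle)-\langle Y(S+\sigma)\rangle\big)\\&+\Big\langle\int_S^{S+\sigma}\Big(U^2|\bar\partial h|^2+\frac{YU^2}s\operatorname{Im}\big((1+\bar h)\partial_\theta h\big)\Big)ds\Big\rangle.\end{aligned}$$

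The term with $U^2|\bar\partial h|^2$ can be negative only where $\sigma<0$. Since $u_\mu\bar\partial h=a\psi+(zY/s)\psi$, it is at least $-C\mathcal E$. Between the two curves, $h$ and its first two derivatives are $O(\varepsilon)$. Also $\langle\sigma\rangle=O(\varepsilon^2)$, because $\langle h\rangle=0$. Taylor expansion therefore gives
$$\frac{\mathcal I}\pi\ge\frac1\pi\|a\psi\|^2+\mu Q[\psi]-C\mathcal E,\tag{3.6}$$
where
$$Q[\psi]=\frac{t_0^2Y}\mu\Big(\langle|h|^2\rangle-\frac{2Y''}{b^2Y}\langle(\operatorname{Re}h)^2\rangle+\frac1{bS}\sum_kk|h_k|^2\Big)-\frac1\pi\|\psi\|^2.$$
Here $Y$, $Y''$, $b$ and $h$ are evaluated at $s=S$, and $h_k$ are the Fourier coefficients of $h$. By assumption $h_k=0$ for $1-n\le k\le1$.

Split $\psi=\psi_++\psi_-$, where $\psi_+=M(S)\,e_{n-1}\sum_{k\ge2}h_k(z/\sqrt S)^k$. Then $a\psi_+=0$ and
$$\frac1\pi\|\psi_+\|^2\le\frac{(n+1)!}{S^2}\sum_{k\ge2}|h_k|^2.$$
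From $Y_0'=1+b_0Y_0$ we get $Y_0''/(b_0^2Y_0)=1+O(S^{-2})$. Moreover, $t_0^2Y/\mu\to\int_0^Sx^{n-1}e^{-x}dx$. A function with only positive frequencies satisfies $2\langle(\operatorname{Re}h)^2\rangle=\langle|h|^2\rangle$. Thus, for a fixed large $S$ and all small $\mu$,
$$Q[\psi_+]\ge\sum_{k\ge2}\Big(\frac{(n-1)!\,k}{2S}-\frac{C(n)}{S^2}\Big)|h_k|^2\ge cX^2,\qquad X^2:=\sum_{k\ge2}k|h_k|^2.$$

The function $w=e^{s/2}\psi_-$ has only negative frequencies on the circle. Hence $\|\partial w\|^2-\|\bar\partial w\|^2=\pi\sum k|w_k|^2\le0$. Since $\bar\partial w=e^{s/2}a\psi$ and $w$ has boundary mean zero, Poincaré's inequality gives $\|\psi_-\|_{H^1}\le C\|a\psi\|$. By the trace theorem,
$$Q[\psi]\ge cX^2-CX\|a\psi\|-C\|a\psi\|^2\ge c'\|\psi\|^2-C'\|a\psi\|^2.$$
Together with (3.5) and (3.6), this shows that eventually $\mathcal I\ge c''(\|a\psi\|^2+\mu\|\psi\|^2)$. ∎

## 4. Results

### 4.1. Minimizers among sets without holes

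*Proof of Theorem 1.2.* First let $\Omega$ be an analytic Jordan domain, and put $\mu=m_n(\phi-c\,\alpha(\Omega)^4)\le1$. Given an $n$-dimensional space $E\subset C_0^\infty(\Omega)$, take $u$ and $v$ from Proposition 3.1. Then $\|u\|^2=\|a^*v\|^2\ge\mu\|v\|^2$. This follows from $aa^*\ge1$ if $v$ vanishes on $\partial\Omega$, and from Proposition 3.3 otherwise. Hence
$$\|u\|^2=\langle au,v\rangle\le\mu^{-1/2}\|au\|\|u\|.$$
So $E$ contains a function with Rayleigh quotient at least $\mu$.

Now let $\Omega$ be as in the theorem, and again let $E\subset C_0^\infty(\Omega)$ have dimension $n$. By the Riemann mapping theorem, there is a finite union $K\subset\Omega$ of disjoint closed analytic Jordan domains which contains all supports and has $|\Omega\setminus K|$ as small as we wish. Join its components by smooth arcs to form a continuum with connected complement.

The level curves of the exterior Riemann map of this continuum enclose every area larger than $|K|$. So there is an analytic Jordan domain $\Omega'\supset K$ with $|\Omega'|=|\Omega|$, and $|\Omega\triangle\Omega'|\le2|\Omega\setminus K|$. Apply the first paragraph in $\Omega'$ and let $|\Omega\setminus K|\to0$. The min-max principle gives
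$$\mu_n(\Omega)\ge m_n\big(\phi-c\,\alpha(\Omega)^4\big).$$
Both inequalities of the theorem now follow from Proposition 2.1(3).

Suppose $\phi>n$ and $\mu_n(\Omega)=m_n(\phi)$. Then $\alpha(\Omega)=0$, so $\Omega\subset D(\phi)$ after a translation. The span of the first $n$ eigenfunctions of $\Omega$ contains a nonzero function orthogonal to the first $n-1$ eigenfunctions of the disk. It must be a multiple of $u_\mu$. Thus $u_\mu\in H^1_0(\Omega)$, which forces $D(\phi)\setminus\Omega$ to have zero capacity. Since $\mathbb R^2\setminus\Omega$ is connected, this set is either empty or contains a nondegenerate continuum. The latter has positive capacity, so $\Omega=D(\phi)$. ∎

### 4.2. Minimizers among arbitrary open sets

We turn to the proof of Theorem 1.3 and write $m=m_n(\phi)$.

**Annuli**

The $n$-th eigenfunction of the disk vanishes to order $n-1$ at the center, so a small hole there costs little. Let $n\ge3$, $\phi\ge n$, $0<\varepsilon\le1/100$ and $\Omega_\varepsilon=\{\varepsilon<s<\phi+\varepsilon\}$.

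For $k\le n$ let $u$ be the $k$-th eigenfunction of $D(\phi+\varepsilon)$, normalized as in Section 2, with eigenvalue $\nu$. A real radial cutoff $\chi$ gives
$$q_\nu[\chi u]=\tfrac14\int|\nabla\chi|^2|u|^2.$$
For $k<n$ let $\chi$ rise logarithmically from $0$ at $s=\varepsilon$ to $1$ at $s=1$. For $k=n$ let it rise linearly between $s=\varepsilon$ and $s=2\varepsilon$. By (2.1), $2-e^s\le M\le1$. So $|u|^2\le s^{k-1}$, and $\|\chi u\|$ is bounded below. The $n$ trial functions lie in different angular sectors, whence
$$\mu_n(\Omega_\varepsilon)\le\max\Big\{m_{n-1}(\phi)+\frac C{|\log\varepsilon|},\;m-\frac{m\varepsilon}{2\phi}+C\varepsilon^{n-1}\Big\}.$$
Here we used Proposition 2.1(3), and $C$ depends only on $n$.

For small $\varepsilon$ the right side is less than $m$. This proves part 2. For large $\phi$ we have $m_{n-1}(\phi)\le m/2$, and the choice $\varepsilon=e^{-4C/m}$ proves the lower bound in part 3.

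**Comparison with the disk at large flux**

Let $n\ge2$, and consider any sequence of bounded open sets $\Omega$ with $\phi\to\infty$ and $\mu_n(\Omega)\le m$. We pass to subsequences freely. Let $E$ be the span of the first $n$ eigenfunctions of $\Omega$.

*Step 1: a limit space.* Let $P$ be the orthogonal projection onto $\ker a$. For a unit vector $u\in E$, the spectral gap gives
$$\|u-Pu\|^2\le\|au\|^2\le m,\qquad\|(\nabla-iA)(u-Pu)\|^2\le6m.\tag{4.1}$$
By (1.2), Proposition 3.5 applies to every sequence of unit vectors in $PE$.

Take an orthonormal basis $F_1,\dots,F_n$ of $PE$. The centers of concentration of $F_1$ and $F_k$ stay a bounded distance apart, since $(F_1+F_k)/\sqrt2$ also concentrates at a single place. After translating $\Omega$, the basis therefore converges to an orthonormal basis of a space $E_\infty$.

By Proposition 3.5 again, each element of $E_\infty$ is a polynomial times $e^{cz}e^{-s/2}$. Since $E_\infty$ is a linear space, $c$ is the same for all its nonzero elements. A further translation makes $c=0$. Every $F\in E_\infty$ is a limit in $L^2$ and $H^1_{\rm loc}$ of functions $u\in E$ depending linearly on $F$.

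*Step 2: filling a disk.* Fix $R_0$. By Fubini's theorem we can choose $R\in[R_0,R_0+1]$, varying along the sequence, such that $u-F\to0$ in $H^1(\partial D(R))$ for every $F\in E_\infty$. Put
$$K=D(R)\setminus\Omega,\qquad\Omega'=\Omega\cup D(R),\qquad\phi'=\phi+|K|/\pi,\qquad\mu=m_n(\phi').$$
By Proposition 2.1(3),
$$m\le C\mu,\qquad0\le m-\mu\le Cm|K|.\tag{4.2}$$

For small $\mu$ the form $q_\mu$ is uniformly coercive on $H^1_0(D(R))$. Let $\tilde u\in H^1_0(\Omega')$ equal $u$ outside $D(R)$ and solve $a^*a\tilde u=\mu\tilde u$ inside. Then
$$q_\mu[u]=q_\mu[\tilde u]+q_\mu[u-\tilde u]\ge q_\mu[\tilde u]+c\|u-\tilde u\|^2_{H^1}.\tag{4.3}$$
Testing the equation with $u-\tilde u$ gives $\|u-\tilde u\|^2_{H^1}\le Cm$. Hence $\|a\tilde u\|^2\le C\mu$. It also follows that $\Delta(\tilde u-F)\to0$ in $L^2(D(R))$. The boundary values of $\tilde u-F$ tend to zero uniformly, so $\tilde u-F\to0$ uniformly on $D(R)$, and smoothly in the interior.

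To control $u$ outside $D(R)$, we use the diamagnetic inequality $|e^{-H}g|\le e^{\Delta}|g|$, see [1]. Here $H$ is the Dirichlet operator on $\Omega$ and $\Delta$ is the free Laplacian. The first $n$ eigenvalues of $H$ tend to $2$, so $e^Hu\to e^2F$ in $L^2$. Therefore
$$|u|\le e^2e^{\Delta}|F|+o(1)\quad\text{uniformly on }\mathbb R^2.\tag{4.4}$$
The first term on the right tends to zero at infinity.

*Step 3: $E_\infty=\operatorname{span}\{e_0,\dots,e_{n-1}\}$.* Suppose some $F\in E_\infty$ has a polynomial factor of degree at least $n$. For small $t_0$, the outermost curve $|F|=t_0$ encloses $D(n+1)$ and all zeros of $F$. On and outside this curve, $|F|$ has negative radial derivative.

Take $R_0$ large. By Step 2 and (4.4), $\tilde u$ satisfies the hypotheses of Proposition 3.4 in $\Omega'$, with index $n+1$ and with $G$ bounded by a nearby level curve. Thus
$$Cm_n(\phi')\ge\|a\tilde u\|^2\ge m_{n+1}(\phi')\int_{\Omega'\setminus G}|\tilde u|^2\ge c\,m_{n+1}(\phi').$$
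This contradicts (1.2).

*Step 4: centering.* Let $S$ be as in Proposition 3.6. Choose $R_0>3S$ so large that, outside $D(R_0)$, the function $e^2e^\Delta|e_{n-1}|$ is less than half the value of $|e_{n-1}|$ on $\partial D(S)$.

Let $u_k\in E$ tend to $e_k$. Consider the map sending $(c_0,\dots,c_{n-1},\beta)\in\mathbb C^{n+1}$ to the Fourier coefficients of orders $0,\dots,n$ of
$$T_\beta\sum_kc_k\tilde u_k-u_\mu\quad\text{on }\partial D(S).$$
These maps converge in $C^1$ near the point $c=(0,\dots,0,1)$, $\beta=0$. The limit map vanishes at that point. Its real differential is given by the coefficients of
$$\sum_k\dot c_ke_k-(n-1)\dot\beta\,e_{n-2}+\overline{\dot\beta}\,e_n,$$
and is invertible. By the inverse function theorem, there are $u\in E$ and $\beta\in\mathbb C$, with $u\to e_{n-1}$ and $\beta\to0$, such that $T_\beta\tilde u$ satisfies the hypotheses of Proposition 3.6.

The function $|e_{n-1}|$ has negative radial derivative for $s>n-1$. By Step 2 and the choice of $R_0$, Proposition 3.4 therefore applies to $T_\beta\tilde u$ in $\Omega'+\beta$, with the same $G$. The two propositions give $q_\mu[\tilde u]\ge\mathcal I\ge0$. By (4.3),
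$$(\mu_n(\Omega)-\mu)\|u\|^2\ge q_\mu[u]\ge\mathcal I+c\|u-\tilde u\|^2_{H^1}\ge0.\tag{4.5}$$

**The eigenvalues $\lambda_n$ with $n\ge3$**

We have $u_0=0$ almost everywhere on $K$, while $Pu_0\to e_0$ uniformly. So $|u_0-Pu_0|\ge c$ on $K$. By (4.1), the function $|u_0-Pu_0|$ has squared $H^1(\mathbb R^2)$ norm at most $Cm$. Trudinger's inequality $\int(\exp(cg^2/\|g\|^2_{H^1})-1)\le C$ therefore gives $|K|\le Ce^{-c/m}$. By (4.2) and (4.5),
$$\mu_n(\Omega)\ge\mu\ge m-Ce^{-c/m}.$$
If the upper bound in part 3 failed for every $c_n$, there would be sets $\Omega_j$ with flux at least $j$ and $\mu_n(\Omega_j)<m-e^{-1/(jm)}$. The last estimate excludes this.

**The eigenvalue $\lambda_2$**

Let $n=2$ and take $u$ from Step 4. Both $u$ and $\nabla u$ vanish almost everywhere on $K$. The only zero of $e_1$ is simple, so $|\tilde u|+|\nabla\tilde u|\ge c$ on $D(R)$. Hence $\|u-\tilde u\|^2_{H^1}\ge c|K|$, and (4.2) and (4.5) give
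$$0\ge\mu_2(\Omega)-m\ge(c-Cm)|K|.$$
So eventually $|K|=0$ and $\mu_2(\Omega)=\mu=m$.

Equality now holds throughout (4.5). Thus $u=\tilde u$ is an eigenfunction of $\Omega$, and it equals $u_\mu$ on $D(S)$ after a magnetic translation. Let $\Omega_0$ be a component of $\Omega$ meeting $D(S)$. By analyticity $u=u_\mu$ on $\Omega_0$, so $u_\mu\mathbf 1_{\Omega_0}\in H^1_0(\Omega_0)$.

It follows that $\mathbf 1_{\Omega_0}$ belongs to $H^1_{\rm loc}(D(\phi)\setminus\{0\})$, so it equals one almost everywhere there. Comparing areas gives $\Omega\subset D(\phi)$. Finally, $D(\phi)\setminus\Omega$ has zero capacity because $u_\mu\in H^1_0(\Omega)$. Since the sequence was arbitrary, part 1 follows, and Theorem 1.3 is proved. ∎

## Appendix A. Unions of disks and the threshold

**Proposition A.1.** *Let $n\ge2$. At $\phi=n$ the disk is not the only minimizer in Theorem 1.2. For $\phi<n$ close to $n$, some analytic Jordan domain satisfies $\lambda_n(\Omega,B)<\lambda_n(D,B)$.*

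*Proof.* A disjoint union of $n$ equal disks with total flux $\phi$ has $\mu_n=m_1(\phi/n)$. At $\phi=n$ this equals $1=m_n(n)$, a coincidence observed in [3]. By (2.3),
$$m_n'(n)=-\Big(n\int_0^1(xe^{1-x})^ndx\Big)^{-1}<-\Big(n\int_0^1xe^{1-x}dx\Big)^{-1}=\frac{m_1'(1)}n,$$
since $xe^{1-x}<1$ on $(0,1)$. Hence $m_1(\phi/n)<m_n(\phi)$ for $\phi$ slightly below $n$. The approximation in Section 4.1 replaces the union of disks by an analytic Jordan domain of the same area and preserves the strict inequality. ∎
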